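\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\Tr}{{\rm Tr}\,}
\newcommand{\EE}{{\cal E}}
\newcommand{\FF}{{\cal F}}

\begin{document}

\centerline{\Large\bf Winding Wilson loops and the characters of $U(N)$}

\vspace{1cm}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\centerline{\bf ABSTRACT}
\medskip

A deformation of the Gross-Witten-Wadia model studied by Russo has a fixed point at which the plaquette $W$ vanishes. To describe the theory there one needs all the characters of a nearly traceless unitary matrix. We prove that finitely many winding traces control them. For fixed $0<\theta\le1$ and $N\to\infty$, one has $\chi_R(U)=o(d_R^\theta)$, uniformly over the irreducible representations of dimension $d_R>1$, if and only if $\Tr U^k=o(N^{k\theta})$ for $1\le k\le1/\theta$. This determines the best exponent, up to $o(1)$, for every unitary matrix. It is the counterpart for $U(N)$ of the Fomin-Lulov and Larsen-Shalev bounds for permutations. We deduce which conjugacy classes of $SU(N)$ mix in two steps. For two-dimensional lattice gauge theory with any single-trace action, we find exactly when a simple loop of fixed area $A\ge2$ becomes Haar distributed at large $N$, given its determinant. At Russo's fixed point, with the coupling tuned so that $W=0$ at each $N$, this happens for three plaquettes but not for two.

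\section{Introduction}

Lattice gauge theory in two dimensions reduces to an integral over one unitary matrix, which has made it a standard test of large $N$ methods \cite{GW,Wadia}. Continuing \cite{RT}, Russo \cite{Russo} solved two models in which the plaquette $U\in U(N)$ has weight
\be
\det\left(2\pm U\pm U^\dagger\right)^{\tau N}\,e^{\frac N\lambda\Tr(U+U^\dagger)}\,dU\ ,\qquad \lambda,\tau>0\ .
\label{models}
\ee
The upper sign is model A and the lower sign is model B. He computed the winding Wilson loops $W_k=\frac1N\langle\Tr U^k\rangle$, and found that in model B the plaquette $W=W_1$ vanishes at a coupling $\lambda^*(\tau)$. This is an infrared stable zero of the $\beta$ function, which he interpreted as a point of infinite string tension. Related $\beta$ functions are studied in \cite{ST,IY}.

That interpretation rests on one representation. The exact renormalization group multiplies independent plaquettes, and its eigenvalues are the numbers $\langle\chi_R(U)\rangle/d_R$, where $\chi_R$ runs over all irreducible characters and $d_R=\chi_R(1)$. The higher $W_k$ do not all vanish at $\lambda^*$. To identify the theory there we must therefore answer a question about the group: how large can the characters of a matrix be when its first few traces are small? Our main result is the following.

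\begin{theorem}\label{main}
Fix $0<\theta\le1$ and $L>0$. There are $\eta>0$ and $N_0$ such that, if $N\ge N_0$ and $U\in U(N)$ satisfies
\be
|\Tr U^k|\le\eta N^{k\theta}\qquad\text{for }1\le k\le1/\theta\ ,
\label{hyp}
\ee
then $|\chi_R(U)|\le d_R^{\,\theta-L/\ln N}$ for every irreducible representation $R$.
\end{theorem}

The size and shape of $R$ are unrestricted. Say that a sequence of matrices $U\in U(N)$, $N\to\infty$, has \emph{type $\theta$} if $\Tr U^k=o(N^{k\theta})$ for $1\le k\le1/\theta$. A prime will indicate that $R$ runs over the nontrivial irreducible representations of $SU(N)$. The modulus $|\chi_R(U)|$ does not depend on how $R$ is extended to $U(N)$.

\begin{theorem}\label{exact}
{\rm(a)} For fixed $0<\theta\le1$,
\[
U\text{ has type }\theta\quad\Longleftrightarrow\quad
{\sup_R}'\,\frac{|\chi_R(U)|}{d_R^\theta}\to0\quad\Longleftrightarrow\quad
{\sum_R}'\,\frac{|\chi_R(U)|}{d_R^\theta}\to0\ .
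\]
{\rm(b)} With $\ln_+=\max(\ln,0)$, uniformly in $U\in U(N)$ as $N\to\infty$,
\be
{\sup_R}'\ \frac{\ln|\chi_R(U)|}{\ln d_R}=E(U)+o(1)\ ,\qquad
E(U)=\sup_{k\ge1}\frac{\ln_+|\Tr U^k|}{k\ln N}\ .
\label{expo}
\ee
\end{theorem}

In particular, for fixed $m$,
\[
\Tr U=\dots=\Tr U^{m-1}=0\quad\Longrightarrow\quad|\chi_R(U)|\le d_R^{1/m+o(1)}\ \text{ for all }R\ .
\]
No bound in terms of $\Tr U$ alone can have an exponent below $1/2$, since a traceless involution has $E=1/2$. In the opposite regime, where $|\Tr U|/N$ is not small, we have $E=1-o(1)$ and our results give no information.

For permutations, $\Tr U^k$ is the number of fixed points of the $k$-th power. Fomin and Lulov \cite{FL} found the exponent $1/m$ for permutations all of whose cycles have length $m$. Larsen and Shalev \cite{LS} extended it to general cycle types, and their bounds were refined in \cite{TT,OTT}. For $U(N)$, Avni, Glazer and Larsen \cite{AGL} proved $|\chi_R(U)|\le d_R^{1-\epsilon}$ when the eigenvalues are spread out and $\ln d_R\ge CN^2\ln N$. Estimates in terms of the trace, including a bound of square-root type for hook diagrams, were obtained recently in \cite{CE} and applied to word measures. The case of one column also appears in \cite{HNW}. To our knowledge the optimal exponent had not been determined.

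The hard case is $\ln d_R\gtrsim N^2$, where the character is a sum over lozenge tilings with oscillating weights. We show that the vanishing of $m-1$ traces divides the local entropy of the tilings by at least $m$. This comes from a subordination property of $\det(1+zU)$, the determinant that is inserted in \eqref{models} at $z=\pm1$.

The plan is as follows. Section 2 establishes this property and writes a character as a determinant of hooks. Section 3 proves Theorems \ref{main} and \ref{exact}, treating a dilute and a dense regime separately. Section 4 applies them to products of conjugacy classes and to the fixed point.

\section{Characters and the characteristic polynomial}

We label a representation by its highest weight $R_1\ge\dots\ge R_N$, so that
\be
d_R=\prod_{i<j}\left(1+\frac{R_i-R_j}{j-i}\right)\ .
\label{weyl}
\ee
Adding a constant to all the $R_i$ changes neither $d_R$ nor $|\chi_R|$. For $U\in U(n)$ put
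\[
p_k=\Tr U^k\ ,\qquad P(z)=\det(1+zU)=\sum_je_jz^j\ ,\qquad \frac1{P(-z)}=\sum_jh_jz^j\ .
\]
Unitarity gives
\be
|P(z)|=|z|^n\,|P(1/\bar z)|\ .
\label{reflect}
\ee
We use standard identities for Schur functions from \cite{Mac}. Throughout sections 2 and 3, constants $C$ depend at most on the integer $m$ of the next lemma.

\subsection{Subordination}

\begin{lemma}\label{sub}
Let $m\ge2$ and $\eta>0$, and put $\alpha=1/m+2\eta$. Suppose that $U\in U(n)$ has $|p_k|\le\eta n$ for $1\le k<m$. Then there is a function $\psi$, analytic for $|z|<1$, such that
\[
|\psi(z)|\le|z|^m\ ,\qquad\left|\frac1n\ln|P(z)|-\alpha\ln|1+\psi(z)|\right|\le m\eta\ .
\]
\end{lemma}

\begin{proof}
Add to the normalized eigenvalue distribution of $U$ the positive measure
\[
\Big(2m\eta-2\,{\rm Re}\sum_{k=1}^{m-1}\frac{p_k}n\,e^{-ik\phi}\Big)\frac{d\phi}{2\pi}\ .
\]
The sum equals $m\alpha\,\nu$, where $\nu$ is a probability measure whose moments of orders $1,\dots,m-1$ vanish. The added measure contributes at most $m\eta$ to the integral of $\ln|1+ze^{i\phi}|$. Hence the second inequality holds for
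\[
1+\psi(z)=\exp\Big(m\int\ln(1+ze^{i\phi})\,d\nu\Big)\ .
\]
This function satisfies $\psi=O(z^m)$, $\psi\ne-1$ and
\be
{\rm Re}\,\frac{z\psi'}{1+\psi}=m\int{\rm Re}\,\frac{ze^{i\phi}}{1+ze^{i\phi}}\,d\nu<\frac m2\ .
\label{jack}
\ee
The rest is Jack's classical argument \cite{Jack,MM}. Suppose that $|\psi|$ reaches $1$ in the open disc, and let $z_0$ be such a point of least modulus. The angular derivative of $|\psi|$ vanishes at $z_0$, and $|\psi(tz_0)|\le t^m$ for $0<t<1$ by the Schwarz lemma. So $z_0\psi'(z_0)=k\psi(z_0)$ with a real $k\ge m$. The left side of \eqref{jack} is then $k/2$, a contradiction. Thus $|\psi|<1$, and the Schwarz lemma gives $|\psi|\le|z|^m$.
\end{proof}

\subsection{Particles and holes}

Now let $U\in U(N)$. Put $I_R=\{R_i+N-i\}$ and $I_0=\{0,\dots,N-1\}$. The points of $I_R\setminus I_0$ are \emph{particles}, and those of $I_0\setminus I_R$ are \emph{holes}. There is the same number $r$ of each. The \emph{size} of a particle or hole is its distance from the nearer of $-\frac12$ and $N-\frac12$. It is a positive half-integer, and is at most $N/2$ for a hole. We use the same letter, usually $v$, for a particle or hole and for its size.

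For $\xi\in\mathbb Z$, write $z^\xi\equiv\sum_{\zeta\in I_0}c(\xi,\zeta)z^\zeta$ modulo $\det(z-U)$. Substituting this in Weyl's character formula gives a form of Giambelli's identity,
\be
\chi_R(U)=\pm\det\big[c(\xi,\zeta)\big]_{\xi\ {\rm particle},\ \zeta\ {\rm hole}}\ .
\label{giam}
\ee
With upper signs for particles and lower signs for holes, define
\[
B_v=\inf_{0<\rho<1}\rho^{-v}\max_{|z|=\rho}|P(z)|^{\mp1}\ ,\qquad
\Phi_v=\inf_{0<\rho<1}\ln\left[\rho^{-v}(1\mp\rho)^{\mp N}\right]\ .
\]
Explicitly, $\Phi_v=v\ln(1+N/v)+N\ln(1+v/N)$ for a particle, and $\Phi_v=v\ln\frac Nv+(N-v)\ln\frac N{N-v}$ for a hole. In both cases
\be
\max\Big\{v\ln\frac Nv\,,\ \frac N2\ln\Big(1+\frac vN\Big)\Big\}\le\Phi_v\le Cv\ln N\ .
\label{phi}
\ee
Under the hypothesis of Lemma \ref{sub}, using $\rho^m$ as the variable and $1/m\le\alpha$, we get
\be
\ln B_v\le\alpha\Phi_v+m\eta N\ .
\label{big}
\ee

\begin{lemma}\label{hook}
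If the particle $\xi$ has size $x$ and the hole $\zeta$ has size $y$, then $|c(\xi,\zeta)|\le4xy\,B_xB_y$.
\end{lemma}

\begin{proof}
Reflection about the center of $I_0$ preserves sizes and conjugates characters. We may therefore take $\xi=N+a$ and $\zeta=N-1-b$ with $a,b\ge0$, so that $x=a+\frac12$. By \eqref{giam} with $r=1$, $\pm c(\xi,\zeta)$ is the hook character
\[
\sum_{j=0}^b(-1)^jh_{a+1+j}\,e_{b-j}=\sum_{j=0}^a(-1)^jh_{a-j}\,e_{b+1+j}\ .
\]
Apply Cauchy's estimate with a radius $\rho<1$ for $h$ and a radius $\rho'$ for $e$. Use the first sum if $\rho'\le\rho$, and the second otherwise. Every term is then at most
\[
\rho^{-x}\max_{|z|=\rho}|P|^{-1}\ \cdot\ \rho'^{\,-b-1/2}\max_{|z|=\rho'}|P|\ .
\]
If $y=b+\frac12$, there are at most $\max(2x,2y)$ terms and the claim follows. Otherwise $y=N-b-\frac12$. In that case take $\rho'>1$, so that there are at most $2x$ terms, and use \eqref{reflect}.
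\end{proof}

We next compare $d_R$ with a product over particles and holes. The virtual degree of \cite{LS} serves the same purpose for permutations. For $r\ge1$ put
\[
\gamma_v=r\ln\Big(1+\frac vr\Big)\ ,\qquad\Theta=N\sum_{\rm particles}\ln\Big(1+\frac vN\Big)\ .
\]
At most two particles have a given size, so at least half of them have $v\ge r/8$. Hence
\be
r^2\le C\sum_v\gamma_v\ ,\qquad r^2\le C\,\Theta\ ,
\label{rsq}
\ee
where $\sum_v$ runs over particles and holes.

\begin{lemma}\label{dim}
If $R_{\lceil N/2\rceil}=0$, then $\ln d_R\ge\Theta/4$ and $\ln d_R\ge\sum_v(\Phi_v-C\gamma_v)$.
\end{lemma}

\begin{proof}
At least $N/2$ of the $R_j$ are nonpositive. So \eqref{weyl} gives $\ln d_R\ge\frac N2\sum_{R_i>0}\ln(1+R_i/N)$, and the same holds for the negative entries. A particle coming from $R_i$ has size at most $|R_i|$. This proves the first bound.

At $U=1$ the numbers $c(\xi,\zeta)$ are Lagrange interpolation coefficients. Up to signs that depend on $\xi$ or $\zeta$ alone, they are
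\[
\frac1{\xi-\zeta}\cdot\frac{\Gamma(N+x+\frac12)}{\Gamma(x+\frac12)}\cdot\frac1{\Gamma(y+\frac12)\Gamma(N-y+\frac12)}\ .
\]
The ratio of $\Gamma(s+\frac12)$ to $(s/e)^s$ is bounded above and below. So \eqref{giam} and the Cauchy determinant give
\[
\ln d_R=\sum_v\Phi_v+O(r)+\ln\frac{\prod_{\xi<\xi'}|\xi-\xi'|\ \prod_{\zeta<\zeta'}|\zeta-\zeta'|}{\prod_{\xi,\zeta}|\xi-\zeta|}\ .
\]
By the normalization there are equally many particles and holes, say $r_+$, to the right of $\lfloor N/2\rfloor$, and equally many, say $r_-$, to its left.

Consider first the pairs on one side. They contribute at least $(\prod_{j<r_\pm}j!)^2\ge r^{r_\pm^2}e^{-Cr^2}$ to the numerator. Each of their $r_\pm^2$ factors in the denominator is $x+y\le r(1+x/r)(1+y/r)$.

Now consider pairs on opposite sides. There are $r_+r_-$ pairs of particles, at distance at least $N$. There are $2r_+r_-$ mixed pairs, at distance at most $N(1+x/r)$. For the $r_+r_-$ pairs of holes, fix the right hole and let $y$ be its size. If $y\le N/4$, each of its $r_-$ distances is at least $N/4$. If $y>N/4$, their product is at least
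\[
r_-!\ge N^{r_-}e^{-r\ln(eN/r)}\ge N^{r_-}e^{-C\gamma_y}\ .
\]
The powers of $r$ and $N$ cancel, and \eqref{rsq} absorbs the terms $O(r^2)$.
\end{proof}

\section{Proof of the character bound}

Fix $\theta$ and $L$, and put
\[
m=\lfloor1/\theta\rfloor+1\ ,\qquad\theta'=\theta-L/\ln N\ .
\]
Then $1/m<\theta$, and \eqref{hyp} implies the hypothesis of Lemma \ref{sub}. Let $r$ be the number of particles of $R$ in the normalization $R_{\lceil N/2\rceil}=0$. The case $r=0$ is trivial. We first find a $\delta'>0$ for which the theorem holds when $r\le\delta'N$, and then treat $r>\delta'N$.

\subsection{Dilute regime}

By \eqref{giam}, Lemma \ref{hook} and \eqref{rsq},
\[
\ln|\chi_R(U)|\le\ln r!+\sum_v\ln(2vB_v)\le\sum_v(\ln B_v+C\gamma_v)\ .
\]
In view of Lemma \ref{dim}, it is enough to prove, for a certain absolute constant $C_1$, that every $v$ satisfies
\be
\ln B_v+C_1\gamma_v\le\theta'\Phi_v\ .
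\label{goal}
\ee

Suppose first that $v\le\delta N$, where $\delta$ is to be chosen. We have $\gamma_v\le v$, and $(\theta-\theta')\Phi_v\le CLv$ by \eqref{phi}. So we only need $\ln B_v\le\theta\Phi_v-L'v$ with $L'=C_1+CL$. Take $\rho=e^{L'+1}(v/N)^\theta$, which is at most $\frac12$ for small $\delta$. For $k<m$ we have $v^{k\theta}\le2v$. On $|z|=\rho$, \eqref{hyp} therefore gives
\[
\big|\ln|P(z)|\big|\le\sum_{k<m}|p_k|\rho^k+2N\rho^m\le2e^{m(L'+1)}\left(m\eta+\delta^{m\theta-1}\right)v\le v
\]
once $\delta$ and $\eta$ are small. Then $\ln B_v\le\theta v\ln(N/v)-L'v$, which suffices by \eqref{phi}. We fix such a $\delta$.

Suppose next that $v>\delta N$. By \eqref{phi}, $\Phi_v\ge\frac N2\ln(1+\delta)$. Since $\gamma_v$ increases with $r$, for $r\le\delta'N$ we also have
\[
\frac{\gamma_v}{\Phi_v}\le\sup_{s\ge\delta}\frac{2\delta'\ln(1+s/\delta')}{\ln(1+s)}\ ,
\]
which tends to zero with $\delta'$. As $1/m<\theta$, \eqref{big} implies \eqref{goal} for small $\delta'$, small $\eta$ and large $N$. We fix such a $\delta'$.

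\subsection{Dense regime}

If $r>\delta'N$, then $\ln d_R\ge\delta'^2N^2/C$ by \eqref{rsq} and Lemma \ref{dim}. Theorem \ref{main} in this case follows from the next statement by taking $\eta$ small.

\begin{proposition}\label{dense}
Let $m\ge2$, $0<\eta\le1$ and $N\ge N_0(m,\eta)$. If $U\in U(N)$ has $|p_k|\le\eta N$ for $1\le k<m$, then for all $R$
\[
\ln|\chi_R(U)|\le\frac1m\ln d_R+C\eta\,(\ln d_R+N^2)\ .
\]
\end{proposition}

For real $X,Y$ and $n_1,n_2,n_3\ge0$ define
\begin{align*}
\FF(X,Y)&=\int_0^{2\pi}\ln\max\left(|1+e^{X+i\phi}|,\,e^Y\right)\frac{d\phi}{2\pi}\ ,\\
\EE(n_1,n_2,n_3)&=\inf_{X,Y}\big[(n_1+n_2+n_3)\FF(X,Y)-n_1X-n_3Y\big]\ .
\end{align*}
These are the Ronkin function and the entropy of lozenge tilings \cite{CKP,KOS}, but we need only their definitions. As an infimum of linear functions, $\EE$ is homogeneous and superadditive. It is nonnegative because $\FF\ge\max(0,X,Y)$. Hence it is nondecreasing in each argument.

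\subsubsection{A local bound}

We write $\mu'_c$ for the height of column $c$ of a partition $\mu$.

\begin{lemma}\label{local}
Let $U\in U(M)$ satisfy the hypothesis of Lemma \ref{sub}, and let $\ell>M$ be an integer. Let $\kappa\subset\mu$ be partitions with at most $n$ rows and $K$ columns, such that $\mu'_c-\kappa'_c\le M$. For each multiple $i$ of $\ell$ in $[0,n]$, the columns $c\in\{1,\dots,K\}$ with $i\le\mu'_c<i+\ell$ form a \emph{cell}, possibly empty. Summing over a cell, put
\[
n_1=\sum_c(\mu'_c-\kappa'_c)\ ,\qquad n_2=\sum_c(M-\mu'_c+\kappa'_c)\ ,\qquad
{\bf n}=(n_1+3M^2,\ n_2+3M^2,\ M\ell+M^2)\ .
\]
Then the skew Schur function satisfies
\[
\ln|s_{\mu/\kappa}(U)|\le\sum_{\rm cells}\left[\alpha\,\EE({\bf n})+2m\eta M\ell+M^2\right]\ .
\]
\end{lemma}

\begin{proof}
The dual Jacobi-Trudi formula reads $s_{\mu/\kappa}=\det[e_{w_{c'}-u_c}]_{c,c'\le K}$. Its rows are labeled by $u_c=c-\mu'_c$ and its columns by $w_c=c-\kappa'_c$. An entry vanishes unless $0\le w-u\le M$. Put $\mu_0=K$. The cell $i$ has $q=\mu_i-\mu_{i+\ell}$ members, and their labels $u_c$ lie in the window
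\[
J=(\mu_{i+\ell}-i-\ell,\ \mu_i-i]\cap\mathbb Z\ ,\qquad|J|=q+\ell\ .
\]
The windows are consecutive, and together they contain all the labels.

Expand the determinant along the rows that lie in the last $M$ sites of a window. Since $\sum_j|e_j|\le2^M$, this costs a factor of at most $2^{M^2}$ per window. Each remaining minor is zero or is a product of one minor $\Delta$ from each window. Such a $\Delta$ has order $q'$ with $q-M\le q'\le q$. Let $D\in[0,Mq']$ be the sum of its column labels minus the sum of its row labels.

We claim that $|D-n_1|\le3M^2$. Take any matching of all rows to columns with steps $w-u\in[0,M]$. The number of matched pairs with $u\le j<w$ is $\#\{u\le j\}-\#\{w\le j\}$, whatever the matching. Let $F$ be the sum of this number over $j\in J$. Only rows in the last $M$ sites of $J$, or of the preceding window, can cross an end of $J$. A matching that contributes to our term therefore gives $|D-F|\le2M^2$. The matching $u_c\mapsto w_c$ gives $|n_1-F|\le M^2$. This proves the claim.

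Since $\EE$ is monotone, it remains to show that
\be
\ln|\Delta|\le\alpha\,\EE\big(D,\ Mq'-D,\ M(|J|-q')\big)+m\eta M(|J|-q')\ .
\label{minor}
\ee
Let $S$ be the cyclic shift on $J$, with entries $S_{u,u+1}=1$ and a phase $\omega$ in the corner. The rows of $\Delta$ avoid the last $M$ sites, so $\rho^D\Delta$ is a minor of $P(\rho S)$ for any $\rho>0$. This matrix is normal, with eigenvalues $P(\rho z)$, $z^{|J|}=\omega$. A minor of order $q'$ is at most the product of the $q'$ largest singular values. Thus, for any $t>0$,
\[
\rho^D|\Delta|\le t^{\,q'-|J|}\prod_{z^{|J|}=\omega}\max(|P(\rho z)|,t)\ .
\]
Take logarithms and average over $\omega$:
\be
\ln|\Delta|\le|J|\int\ln\max\left(|P(\rho e^{i\phi})|,t\right)\frac{d\phi}{2\pi}-(|J|-q')\ln t-D\ln\rho\ .
\label{circ}
\ee

Given $X<0$ and $Y$, choose $\rho=e^{X/m}$ and $\ln t=M(\alpha Y-m\eta)$. The mean of $\ln|P|$ on the circle of radius $\rho$ is zero. By Lemma \ref{sub}, the integral in \eqref{circ} is therefore
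\[
\int\big(\ln t-\ln|P|\big)_+\frac{d\phi}{2\pi}\le M\alpha\int\big(Y-\ln|1+\psi(\rho e^{i\phi})|\big)_+\frac{d\phi}{2\pi}\le M\alpha\,\FF(X,Y)\ .
\]
The last step is Littlewood's subordination principle. Indeed, $(Y-\ln|1+z|)_+$ is subharmonic on $|z|\le e^X$, so it is bounded by the harmonic extension of its boundary values. This extension equals $\FF(X,Y)$ at the origin. Now use $|\psi|\le e^X$, $\psi(0)=0$ and the mean value property.

As $-DX/m\le-\alpha DX$, we have obtained \eqref{minor} with the infimum in $\EE$ restricted to $X<0$. By \eqref{reflect}, the substitution $(\rho,t)\to(1/\rho,\rho^{-M}t)$ shows that \eqref{circ} also holds with $Mq'-D$ in place of $D$. Since $\FF(X,Y)=X+\FF(-X,Y-X)$, the same argument then covers $X>0$. The value $X=0$ follows by continuity.
\end{proof}

\subsubsection{Entropy and dimension}

The next inequality is one half of the variational principle for tilings \cite{CKP}, combined with \eqref{weyl}. We give a direct proof. The choice of $X$ and $Y$ in it comes from the complex slope of \cite{KO}.

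\begin{lemma}\label{cont}
Let $f(s,t)$ be smooth on a triangle $s_0\le s\le t\le s_1$ and nonincreasing in both variables. Then, integrating over the triangle,
\[
\iint\EE(-f_t,-f_s,1)\,ds\,dt\le\iint\ln\left(1+\frac{f(s,s)-f(t,t)}{t-s}\right)ds\,dt\ .
\]
\end{lemma}

\begin{proof}
Take $s_0=0$ and write $a=-f_t$, $b=-f_s$. For $0\le u<s_1$ put $n=s_1-u$, $y(s)=f(s,s+u)-s$ and
\[
\Sigma(u)=\iint_{0<s<s'<n}\ln\frac{y(s)-y(s')}{s'-s}\,ds\,ds'\ .
\]
Then $\Sigma(0)$ is the right side of the inequality, and $\Sigma(s_1)=0$. It suffices to show that $\int_0^n\EE(a,b,1)\,ds\le-\Sigma'(u)$ on each line $t=s+u$.

The image of $ds$ under $y$ has density $\varrho=1/(1+a+b)\le1$ on an interval $[y_-,y_+]$. Let $G(z)=\int\varrho(y)\,dy/(z-y)$, with boundary value $G(y+i0)=X(y)-i\pi\varrho(y)$. Since $\partial_uy=-a$, differentiation gives
\be
-\Sigma'(u)=\int a\varrho X\,dy+\int\varrho\,\ln(y-y_-)\,dy-n\ln n+n\ .
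\label{sigma}
\ee
In the definition of $\EE$ use the point $(-X,Y)$ with $Y=\ln|1-e^{-X+i\pi\varrho}|$. This gives $\varrho\,\EE(a,b,1)\le a\varrho X+Q$, where
\[
Q(y)=\frac1\pi\int_{\pi\varrho}^\pi\ln|1-e^{-X+i\phi}|\,d\phi=\frac1\pi\,{\rm Im}\,{\rm Li}_2\big(e^{-G(y+i0)}\big)\ .
\]

In the upper half-plane $-\pi<{\rm Im}\,G<0$, so ${\rm Li}_2(e^{-G})$ is analytic there. At $y_\pm$ it grows at most like a squared logarithm. At infinity $G=n/z+O(z^{-2})$ and
\[
{\rm Li}_2(e^{-G})=\frac{\pi^2}6+G\ln G-G+O(G^2)\ .
\]
Closing the contour with a semicircle of radius $y_0\to\infty$, we find
\[
\int_{-y_0}^{y_0}Q\,dy=n\ln y_0-n\ln n+n+o(1)\ .
\]
We have $Q=0$ for $y>y_+$ and $Q=-X$ for $y<y_-$. The latter region contributes $n\ln y_0-\int\varrho\ln(y-y_-)\,dy+o(1)$. So $\int_{y_-}^{y_+}Q\,dy$ equals the last three terms of \eqref{sigma}, as required.
\end{proof}

\subsubsection{Summing over cells}

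Let $K=R_1-R_N$. Under the hypotheses of Proposition \ref{dense} we now prove
\be
\ln|\chi_R(U)|\le\Big(\frac1m+4\eta\Big)\ln d_R+C\eta N^2+CN^{7/4}\ln(K+N)\ .
\label{width}
\ee
In this step we normalize $R_N=0$. Put $\ell=\lceil N^{1/2}\rceil$ and $\Lambda=\lceil N^{3/4}\rceil$.

Order the eigenvalues by argument and deal them cyclically into $\Lambda$ blocks. Each block has $M=N/\Lambda+O(1)\sim N^{1/4}$ members. Its distribution function differs from that of $U$ by $O(1/M)$. For large $N$ each block therefore satisfies the hypothesis of Lemma \ref{sub} with $2\eta$ in place of $\eta$.

The branching rule expresses $\chi_R(U)$ as a sum over at most $(K+1)^{N\Lambda}$ chains of partitions. Each term is a product of skew Schur functions, one for each block. Fix a nonzero term. Apply Lemma \ref{local} to each factor, with $n$ the number of eigenvalues up to the end of that block. Summing over the cells of all blocks, we have $\sum M\ell\le2N^2$ and $\sum M^2\le CN^{7/4}$. So \eqref{width} will follow from
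\be
\sum_{\rm cells}\EE({\bf n})\le\ln d_R+CN^{7/4}\ln(K+N)\ .
\label{cells}
\ee

Because the term is nonzero, its chain can be refined to $\emptyset=R^0\subset R^1\subset\dots\subset R^N=R$, where each step adds at most one box to each column. Set $R^n=\emptyset$ for $n<0$, $R^n=R$ for $n>N$, and $R^n_i=K$ for $i\le0$. The function
\[
T(i,j)=R_i^{\,N+i-j}\ ,\qquad(i,j)\in\mathbb Z^2\ ,
\]
is nonincreasing in both variables, and $T(i,i)=R_i$.

Place the pair consisting of a column $c$ and a step $n$ at the point $(i,N+i-n)$, where $i$ is the height of the column in $R^n$. Among the pairs placed at $(i,j)$, the column grows at that step in $T(i,j)-T(i,j+1)$ cases. It does not grow in $T(i,j+1)-T(i+1,j+1)$ cases. The numbers $n_1$ and $n_2$ of a cell count these two kinds of pairs, for the columns of the cell and the steps of its block. No pair is counted twice.

Consider the cell $i$ of a block ending at step $n$, and mark it with the point $(i,N+i-n)$. The mark lies in the triangle $0\le i\le j\le N$, and all the pairs of the cell lie within $O(\ell)$ of it. So do the $M\ell$ points $(i',N+i'-n')$ with $i\le i'<i+\ell$ and $n'$ in the block. These sets of points are disjoint for different cells.

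For $z\in\mathbb R^2$, let ${\bf n}(z)$ be the sum of ${\bf n}$ over the cells marked in the square of side $\Lambda$ centered at $z$. By superadditivity,
\[
\sum_{\rm cells}\EE({\bf n})\le\Lambda^{-2}\int\EE({\bf n}(z))\,d^2z\ .
\]
Choose a smooth function $0\le\Psi\le1$ that equals $1$ on the centered square of side $\Lambda+C\ell$ and vanishes outside that of side $\Lambda+2C\ell$. Its integral is $\Omega=\Lambda^2(1+O(N^{-1/4}))$. Let $\bar T(s,t)$ be the convolution of $T(\lfloor s\rfloor,\lfloor t\rfloor)$ with $\Psi/\Omega$. Take $\varepsilon=CN^{-1/4}$ such that $3M\le\varepsilon\ell$ for all blocks. The counts above give, component by component,
\[
{\bf n}(z)\le\Omega\,\big(-\bar T_t(z)+\varepsilon,\ -\bar T_s(z)+\varepsilon,\ 1+\varepsilon\big)\ .
\]
Apply Lemma \ref{cont} to $f(s,t)=\bar T(s,t-\Lambda)-\varepsilon(s+t)$ on $-\Lambda\le s\le t\le N+2\Lambda$. The points $z=(s,t-\Lambda)$ cover the support of ${\bf n}(z)$, so
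\[
\sum_{\rm cells}\EE({\bf n})\le(1+CN^{-1/4})\iint\ln\left(1+\frac{f(s,s)-f(t,t)}{t-s}\right)ds\,dt\ .
\]

Put $i=\lfloor s\rfloor-3\Lambda$ and $j=\lfloor t\rfloor+3\Lambda$. By monotonicity, $\bar T(s,s-\Lambda)\le R_i$ and $\bar T(t,t-\Lambda)\ge R_j$. Also $j-i\le t-s+7\Lambda$. The integrand is thus at most
\[
2\varepsilon+\ln\left(1+\frac{7\Lambda}{t-s}\right)+\ln\left(1+\frac{R_i-R_j}{j-i}\right)\ .
\]
The first two terms integrate to $O(N^{7/4}\ln N)$. In the third, the pairs with $1\le i<j\le N$ give at most $\ln d_R$, by \eqref{weyl}. The other $O(N\Lambda)$ pairs give at most $\ln(1+K)$ each. Since $\ln d_R\le N^2\ln(1+K)$, this proves \eqref{cells} and hence \eqref{width}.

\subsubsection{Removing the longest rows}

The last term of \eqref{width} is too large if a few rows of $R$ are extremely long. We remove them by means of \eqref{giam}. Return to the normalization $R_{\lceil N/2\rceil}=0$. Let $\cal P$ consist of the $k=\lceil\eta N\rceil$ largest particles, or of all particles if there are fewer. Let $\Theta'$ be their contribution to $\Theta$.

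Expand \eqref{giam} along the rows in $\cal P$. There are at most $2^N$ terms, each of the form $\pm\Delta\,\chi_{R'}(U)$. Here $\Delta$ is a minor of order at most $k$, and $I_{R'}$ is obtained by moving the particles of $\cal P$ into the holes used by $\Delta$. We have $\Phi_v\le N+N\ln(1+v/N)$ for a particle and $\Phi_v\le N$ for a hole. So Lemma \ref{hook} and \eqref{big} give
\be
\ln|\Delta|\le\Big(\frac1m+2\eta+\frac1N\Big)\Theta'+C\eta N^2\ .
\label{strip1}
\ee

The dimension is proportional to the product of the distances between the points of $I_R$. Move the particles one at a time, and let $\xi$, of size $x$, be the one being moved. Let $\xi'$ be one of the other $N-1$ points. Let $x'$ be its size if it is a particle, and zero otherwise. After the move, their distance is at most $N(1+x'/N)$. Before it, since $x\le x'+|\xi-\xi'|$,
\[
|\xi-\xi'|\ge\frac12\min(|\xi-\xi'|,N)\,\frac{1+x/N}{1+x'/N}\ .
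\]
Each distance occurs at most twice, so $\prod_{\xi'}\min(|\xi-\xi'|/N,1)\ge e^{-CN}$. The move therefore lowers the logarithm of the dimension by at least $N\ln(1+x/N)-3\Theta/N-CN$. Summing over the moves and using $\Theta\le4\ln d_R$, we get
\be
\Theta'+\ln d_{R'}\le\ln d_R+C\eta\,(\ln d_R+N^2)\ .
\label{strip2}
\ee

Any particle that remains has $kN\ln(1+x/N)\le\Theta$. Hence $K'=R'_1-R'_N$ satisfies
\[
N^{7/4}\ln(K'+N)\le N^{7/4}\ln(CN)+\frac{4\ln d_R}{\eta N^{1/4}}\ .
\]
This is at most $\eta(\ln d_R+N^2)$ for large $N$. Now apply \eqref{width} to $R'$, add \eqref{strip1}, and use \eqref{strip2}. This proves Proposition \ref{dense} and completes the proof of Theorem \ref{main}. \qed

\subsection{The exact exponent}

We now prove Theorem \ref{exact}. Let $a_j=R_j-R_{j+1}$. As in \cite{GLM}, concavity of the logarithm in \eqref{weyl} gives
\[
d_R\ge\prod_{j=1}^{N-1}(1+a_j)^{b_j}\ ,\qquad b_j=b_{N-j}=\sum_{i\le j<l}\frac1{l-i}\ .
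\]
For $j\le N/2$ we have $\ln N\le(1+\log_2j)\ln(N/j)$, so $b_j\ge j\ln(N/j)\ge\frac12\sqrt j\,\ln N$. Summing over the $a_j$ gives, in terms of the Riemann zeta function,
\be
{\sum_R}'\,d_R^{-L/\ln N}\le\prod_{j\ge1}\zeta\big(L\sqrt j/2\big)^2-1\ ,\qquad L>2\ .
\label{zeta}
\ee
The right side is independent of $N$ and tends to zero as $L\to\infty$. By Theorem \ref{main}, type $\theta$ therefore implies that the sum in part (a) tends to zero, and with it the supremum. Conversely, for $k<N$, $p_k$ is the alternating sum of the $k$ hook characters with $k$ boxes. Each has $1<d_R\le N^k$. This proves (a).

For (b), fix $\epsilon>0$ with $1/\epsilon$ an integer. If $E\le1-\epsilon$, apply Theorem \ref{main} with a multiple $\theta\le1$ of $\epsilon$ in $[E+\epsilon,E+2\epsilon]$. Only finitely many $\theta$ occur. So for large $N$ the left side of \eqref{expo} is at most $E+2\epsilon$. This also holds, trivially, if $E>1-\epsilon$.

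If $E\ge\epsilon$, then $E$ is attained at some $k\le1/\epsilon$. One of the hooks then has $|\chi_R|\ge N^{kE}/k$, which gives the lower bound $E-o(1)$. If $E<\epsilon$, note that one of the characters $p_1$ and $|p_1|^2-1$ has modulus at least $\frac12$. The left side is thus at least $-o(1)$. \qed

\section{The fixed point}

\subsection{Products of conjugacy classes}

\begin{theorem}\label{prod}
Fix $A$ and $\theta_1,\dots,\theta_A\in(0,1]$. Let $U_i\in SU(N)$ have type $\theta_i$, and let $H$ be the product of independent Haar-random conjugates of $U_1,\dots,U_A$. Let $N\to\infty$.

{\rm(a)} If $\sum_i(1-\theta_i)\ge1$, the density of $H$ with respect to Haar measure on $SU(N)$ tends to $1$ in $L^2$.

{\rm(b)} If $\sum_i(1-\theta_i)\ge2$, it tends to $1$ uniformly. In particular, the product of the $A$ conjugacy classes is all of $SU(N)$ for large $N$.
\end{theorem}

\begin{proof}
The Fourier coefficients of the law of $H$ are $c_R=\langle\chi_R(H)\rangle=d_R\prod_i\big(\chi_R(U_i)/d_R\big)$. The squared $L^2$ distance is $\sum'|c_R|^2$, and the uniform distance is at most $\sum'd_R|c_R|$. Apply Theorem \ref{exact}(a).
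\end{proof}

If $\Tr U_i^k=0$ for $1\le k<m_i$, with fixed $m_i\ge2$, part (b) applies whenever
\[
2-\sum_i\Big(1-\frac1{m_i}\Big)<0\ .
\]
This is the condition for a sphere with cone points of orders $m_i$ to be hyperbolic. It is familiar for permutations of orders $m_i$ \cite{LiS}, but here the matrices need not have finite order. The density at $H=1$ is the partition function of a sphere made of $A$ plaquettes with the given spectra, and it tends to $1$.

Theorem \ref{main} is uniform in $U$. So for random spectra the conclusions hold in probability whenever the hypotheses do. For example, if $w$ is a fixed nontrivial word in independent Haar matrices, then $\Tr w^k$ is bounded in probability for each $k$ \cite{MSS}. Its modulus has the same law for $U(N)$ and $SU(N)$. Hence the product of two such words in disjoint letters tends to Haar measure on $SU(N)$ in total variation. For finite simple groups this is a theorem of Larsen, Shalev and Tiep \cite{LST}.

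\subsection{Wilson loops of fixed area}

Let the plaquette $U\in U(N)$ have a conjugation-invariant law. From now on $W$ and $W_k$ denote expectation values at finite $N$. On the plane, the holonomy $H_A$ of a simple loop of area $A$ is distributed as a product of $A$ independent plaquettes. Let $\delta_A$ be the total variation distance between the laws of $H_A$ and $H_AV$, where $V$ is an independent Haar element of $SU(N)$. Thus $\delta_A\to0$ means that the holonomy becomes Haar distributed, given its determinant.

\begin{theorem}\label{area}
Suppose that the variances of $\Tr U$ and $\Tr U^2$ stay bounded as $N\to\infty$.

{\rm(a)} $\delta_2\to0$ if and only if $W=o(N^{-1/2})$ and $W_2\to0$.

{\rm(b)} For fixed $A\ge3$, $\delta_A\to0$ if and only if $W=o(N^{-1/A})$.
\end{theorem}

\begin{proof}
Under the stated conditions the plaquettes have type $1-1/A$ in probability. Condition on their spectra, extract a scalar phase from each, and apply Theorem \ref{prod}(a).

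For the converse, write $\Tr H_A=Z+Z'$, where $Z=N\prod_i(\Tr U_i/N)$ is the mean given the spectra. The trace is a $2\sqrt{AN}$-Lipschitz function of the conjugating matrices in the Hilbert-Schmidt norm. A $K$-Lipschitz function of independent Haar unitaries has Gaussian tails on the scale $K/\sqrt N$ \cite[Theorem 5.17]{Meckes}. So all moments of $Z'$ are bounded. Also $|Z-NW^A|\le\sum_i|\Tr U_i-NW|$. Thus $\Tr H_A$ has mean $NW^A$ and bounded variance.

For $N\ge3$, the variable $\Tr(H_AV)$ and its square have mean zero, and its fourth absolute moment is bounded. If $\delta_A\to0$, the two traces can be coupled to agree with probability tending to one. It follows first that $NW^A$ is bounded, and then that it tends to zero.

For $A=2$ we now have $\langle|p_1|^2\rangle=o(N)$, so $Z\to0$ in $L^2$. Hence $|\Tr H_2|^2$ is uniformly integrable, and $\langle(\Tr H_2)^2\rangle\to0$. On the other hand, the symmetric and antisymmetric squares give
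\[
\langle(\Tr H_2)^2\rangle=\sum_\pm\frac{\big(\langle p_1^2\rangle\pm NW_2\big)^2}{2N(N\pm1)}=W_2^2+o(1)\ .\qedhere
\]
\end{proof}

The hypothesis holds for the uniform law on a conjugacy class. So the class of $U\in SU(N)$ mixes in two steps if and only if $\Tr U=o(\sqrt N)$ and $\Tr U^2=o(N)$. The corresponding question for fixed-point-free permutations was settled in \cite{TT}.

The hypothesis also holds for every single-trace action, that is, for a law proportional to $\det w(U)\,dU$ with an integrable weight $w\ge0$, which may depend on $N$. The eigenvalues then form a determinantal process. Its kernel is the projection $\Pi$ onto polynomials of degree less than $N$ in $L^2(w)$. Hence
\be
{\rm Var}\,\Tr U^k=\|(1-\Pi)z^k\Pi\|_{\rm HS}^2\le k\ ,
\label{var}
\ee
because this operator is a contraction of rank at most $k$.

We apply these results to \eqref{models} at fixed $\tau>0$, taking the large $N$ limits of $W$ and $W_2$ from \cite{Russo}. By \eqref{var}, both are Lipschitz in $1/\lambda$ uniformly in $N$. The limits are therefore locally uniform in $\lambda$.

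\subsubsection*{Model A}

The limit of $W$ is positive at every coupling. By Theorem \ref{area}, no loop of fixed area becomes Haar distributed.

\subsubsection*{Model B}

The same conclusion holds at any fixed $\lambda\ne\lambda^*$. The limit of $W$ changes sign at $\lambda^*$, so there are couplings $\lambda_N\to\lambda^*$ at which $W=0$ exactly. We work at these couplings.

For $\tau\ge1+\sqrt2$ the fixed point lies in the two-cut phase, and the formulas of \cite[\S3]{Russo} give
\[
\lambda^*=\frac4{1+2\tau}\ ,\qquad W_2\to\frac{1-2\tau}{1+2\tau}\ .
\]
For smaller $\tau$ it lies in the one-cut phase. Write the width parameter of the cut used there as $1-s^2$, with $0<s<1$. The condition $W=0$ reads $\tau\lambda^*=(1+s)(1+s^2)$. The normalization of the density and the formula for $W_2$ then give
\[
\tau=\frac{s(1+s^2)}{(1-s)^3}\ ,\qquad W_2\to-s(1+s+s^2)\ .
\]
In both phases the limit of $W_2$ is negative. Theorem \ref{area} shows that, for every $\tau>0$,
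\[
\delta_3\to0\ ,\qquad\delta_2\not\to0\ .
\]

We can also compute how the string tensions $\sigma_R=-\ln|\langle\chi_R(U)\rangle/d_R|$ diverge. If $d_R=N$, then $|\chi_R|=|p_1|$, and \eqref{var} gives $\sigma_R\ge\ln N$. Every other representation with $d_R>1$ has $d_R\ge N(N-1)/2$. Since $N^{2E(U)}\le N+|p_1|^2$, Theorem \ref{exact}(b) gives, for any $\epsilon>0$ and large $N$,
\[
\frac{|\chi_R(U)|}{d_R}\le3N^{2\epsilon}\left(\frac1N+\frac{|p_1|^2}{N^2}\right)\ .
\]
The right side has mean at most $6N^{2\epsilon-1}$. The symmetric square has $\langle\chi_R\rangle/d_R\sim W_2/N$. Therefore
\[
\inf_{d_R>1}\sigma_R=(1+o(1))\ln N\ .
\]
At the tuned fixed point the string tension thus diverges in every representation of dimension greater than one, and the nonabelian part of the holonomy is completely disordered after exactly three plaquettes.

\end{document}
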